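# A Successive Linearization Algorithm of Doubly Logarithmic Complexity for Strongly Monotone Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that linearize the constraints of a variational inequality problem can converge quadratically, but the known regions of fast convergence depend on how close the constraints are to being degenerate. We remove this dependence. Suppose that the mapping is strongly monotone with a Lipschitz Jacobian. Suppose also that the $m$ constraints are convex, have Lipschitz Hessians and satisfy Slater's condition, and that the linear ones define a bounded set. Given a Slater point and bounds on the constants, our algorithm comes within distance $\varepsilon$ of the solution in $O(m^3\log\log(1/\varepsilon))$ iterations. The bound is global, and needs neither linear independence nor strict complementarity. The subproblems are linear programs and monotone affine variational inequalities. Their number is polynomial in the dimensions, $\log\log(1/\varepsilon)$ and the logarithm of a condition number. The problem may also contain variables that enter affinely and skew-symmetrically, so that it is merely monotone. For rational polynomial data, we deduce that the sign of a polynomial in the strongly monotone variables at the exact solution can be found in polynomial time, given an oracle for linear programs whose coefficients are arithmetic circuits.

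## 1 Introduction

Given a mapping $F$ and convex functions $c_1,\dots,c_m$ of $n$ variables, put $S=\{x\mid c_i(x)\le 0,\ i=1,\dots,m\}$. We consider the variational inequality problem (VI), which asks for $x^*\in S$ with

$$\langle F(x^*),x-x^*\rangle\ge 0\quad\text{for all } x\in S. \tag{1}$$

Evaluating the regularized gap function of Fukushima [8] requires a projection onto $S$. Taji and Fukushima [15] avoided the projection by using the polyhedron

$$T(x)=\{y\mid c_i(x)+\langle\nabla c_i(x),y-x\rangle\le 0,\ i=1,\dots,m\}$$

in place of $S$. Under Slater's condition and positive definiteness of the Jacobian of $F$, they obtained a merit function and a successive quadratic programming method. Their work leaves a quantitative question: how many linearly constrained problems does it take to solve one with nonlinear constraints?

The known answers are of two kinds. The global bounds converge at most linearly in general. First-order methods with linearized constraints need a number of steps polynomial in $1/\varepsilon$ [19, 21], and the ellipsoid method needs a number proportional to $\log(1/\varepsilon)$ [11]. Global bounds of order $\log\log(1/\varepsilon)$ are known for special problems, such as quadratic minimization over one ball [20].

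The local results give quadratic convergence. Newton's method [10] has it at regular solutions, and the stabilized methods of Wright [17], Hager [9], and Fernández and Solodov [7] retain it when the multipliers are not unique. However, their neighborhoods of convergence depend on error bound constants of the Karush-Kuhn-Tucker (KKT) system. These constants are not controlled by the smoothness, the modulus of monotonicity and the Slater margin. One can instead keep quadratic constraints in the subproblem [2], but the subproblem then has the original difficulty.

We prove a global doubly logarithmic bound, using only linearly constrained subproblems, under a quantitative form of the hypotheses of [15]. We assume strong monotonicity, Lipschitz continuity of the Jacobian of $F$ and of the Hessians of the $c_i$, boundedness of the polyhedron defined by the linear constraints, and a multiplier bound that follows from Slater's condition. The algorithm takes $O(m^3\log\log(1/\varepsilon))$ iterations (Theorem 3.1). The condition number enters only the cost of an iteration, through its logarithm. No bound on the skew-symmetric part of the Jacobian is used, which lets us treat a class of merely monotone problems as well (Corollary 3.3).

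A doubly logarithmic bound reaches the accuracy needed for exact decisions. Such decisions are not known to take polynomial time even for semidefinite programs; see [4]. We show that, for rational polynomial data in the above class, they reduce in polynomial time to linear programming with coefficients given by arithmetic circuits (Theorem 4.2).

The main new step is Lemma 3.2. It shows that a suitable multiplier can be predicted from earlier iterates, with only $O(m^3)$ failures at each scale of accuracy. Several other ideas are borrowed. Restricting the change of the multiplier comes from stabilized methods [9, 17]. Guessing that a variable vanishes from its rate of decrease is the idea of the Tapia indicator [5]. Charging failures to events that cannot recur follows Vavasis and Ye [16]. Cutting planes were applied to contractions in [13], and fast convergence was combined with root separation in [1, 6].

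## 2 A Merit Function and Linearized Subproblems

Let the constraints with $i>p$ be affine, and put $X=\{x\mid c_i(x)\le0,\ i>p\}$. We write $F'$ for the Jacobian, $\nabla c$ for the matrix with columns $\nabla c_i$, and $\|\cdot\|$ for the Euclidean norm. The data are defined near $X$. We suppose that $X$ has diameter at most 1, and that the following conditions hold for a known $\kappa\ge100(m+n)$.

**(A1)** For $x,y\in X$ and $h\in R^n$,
$$\|h\|^2\le\langle F'(x)h,h\rangle\le\kappa\|h\|^2,\qquad \|F'(x)-F'(y)\|\le\kappa\|x-y\|.$$

**(A2)** For $x,y\in X$, the matrices $\nabla^2c_i(x)$ are positive semidefinite, and
$$\sum_i\|\nabla^2c_i(x)\|\le\kappa,\qquad \sum_i\|\nabla^2c_i(x)-\nabla^2c_i(y)\|\le\kappa\|x-y\|.$$

**(A3)** There are $x^*$ and $\lambda^*$ with
$$F(x^*)+\nabla c(x^*)\lambda^*=0,\quad \lambda^*\ge0,\quad s^*:=-c(x^*)\ge0,\quad\langle\lambda^*,s^*\rangle=0. \tag{2}$$
A vector $\bar u\in R^{2m}$ is known such that $z^*:=(\lambda^*,s^*)\le\bar u$ and $\bar u_i=1$ for $i\le p$.

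These are normalizations of the hypotheses in the introduction. Scaling $x$ and $F$ makes the diameter at most 1 and the modulus at least 1. Given a Slater point $\hat x$, we scale the first $p$ constraints so that $c_i(\hat x)\le-\|F(\hat x)\|$. Then (A3) holds, as shown in the proof of Corollary 3.3. The entries of $\bar u$ will not affect our bounds.

For a fixed $x\in X$, define

$$L(d,\lambda)=F(x)+F'(x)d+\nabla c(x)\lambda,\qquad \ell(d)=-c(x)-\nabla c(x)^Td .$$

Thus $\ell(d)\ge0$ means $x+d\in T(x)$. Let $G$ be positive semidefinite, and let $\Omega\ne\emptyset$ be obtained from $R^m_+$ by restricting each $\lambda_i$, $i\le p$, to a compact interval. Our subproblem is to find $d\in R^n$ and $\lambda\in\Omega$ with

$$\mathrm{AVI}(x,G,\Omega):\qquad L(d,\lambda)+Gd=0,\qquad\langle\lambda'-\lambda,\ell(d)\rangle\ge0\ \text{ for all }\lambda'\in\Omega. \tag{3}$$

This is a monotone affine VI, and every solution has $x+d\in X$. A solution exists, because (3) is the KKT form of an affine VI in $(d,\lambda_1,\dots,\lambda_p)$ over a nonempty polytope.

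Let $\Omega_0=\{\lambda\ge0\mid\lambda_i\le1,\ i\le p\}$. Put $H(x)=x+d$, where $d$ solves $\mathrm{AVI}(x,2\kappa I,\Omega_0)$. As a merit function we use

$$\psi(x)=4\kappa\|H(x)-x\|_1 .$$

**Lemma 2.1** *For every $x\in X$,*

$$\|H(x)-x^*\|\le\Big(1-\frac1{4\kappa}\Big)\|x-x^*\|,\qquad \|x-x^*\|\le\psi(x)\le\kappa^2\|x-x^*\|. \tag{4}$$

**Proof.** Put $y=x+d=H(x)$ and $e=x^*-x$. Multiplying the equation in (3) by $x^*-y=e-d$ gives

$$0=\langle F(x)+F'(x)d,x^*-y\rangle+2\kappa\langle d,x^*-y\rangle+\langle\lambda,\ell(d)-\ell(e)\rangle .$$

Since $\|x^*-y\|\le1$, the first term is at most $\langle F(y),x^*-y\rangle+\kappa\|d\|^2/2$. Convexity gives $\ell(e)\ge s^*\ge0$. Moreover, by (3), (A2) and (2),

$$\langle\lambda,\ell(d)\rangle\le\langle\lambda^*,\ell(d)\rangle\le-\langle\lambda^*,c(y)\rangle+\frac\kappa2\|d\|^2\le\langle F(x^*),y-x^*\rangle+\frac\kappa2\|d\|^2 .$$

Strong monotonicity now yields

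$$\|y-x^*\|^2\le\kappa\|d\|^2+2\kappa\langle d,x^*-y\rangle=\kappa\big(\|e\|^2-\|y-x^*\|^2\big),$$

which implies the first inequality of (4). Consequently $\|e\|/(4\kappa)\le\|d\|\le2\|e\|$, and the rest follows from $8\sqrt n\le\kappa$. □

The contraction in (4) is slow, but it supplies a cutting plane at every point.

**Proposition 2.2** *Given $x\in X$ and $r>0$ with $\|x-x^*\|\le r$, one can find $y\in X$ with $\psi(y)\le r/\kappa^6$ by solving $O(n^3\log\kappa)$ monotone affine VIs.*

**Proof.** For $a\in R^n$, let $y$ be its projection onto $X$, and put $g=H(y)-a$. By (4), $\|H(y)-x^*\|\le(1-1/(4\kappa))\|a-x^*\|$. Therefore

$$\langle g,x^*-a\rangle\ge\|x^*-a\|^2/(4\kappa),\qquad\|g\|\le2\|x^*-a\| .$$

If $\psi(y)>r/\kappa^6$, then $\|x^*-a\|>r/\kappa^8$. In that case the halfspace $\{b\mid\langle g,b-a\rangle\ge0\}$ contains the ball of radius $r/\kappa^{10}$ about $x^*$.

We use the following result of Yamnitsky and Levin [18]. When a simplex is cut by a hyperplane through its centroid, either part can be enclosed, with polynomially many rational operations, in a simplex whose volume is at most $1-\Omega(n^{-2})$ times as large.

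Start with the simplex $\{b\mid b_j-x_j\ge-2r,\ \sum_j(b_j-x_j)\le2nr\}$. It contains the above ball and lies within distance $\kappa^2r$ of $x$. Take the successive centroids as $a$, and stop when $\psi(y)\le r/\kappa^6$. The ball is never cut, so comparison of volumes gives the bound. □

To go faster we need a good multiplier. We measure its quality by the linearization at the solution, which is used only in the analysis.

**Definition 2.3** For $\rho>0$, let $B(\rho)$ be the set of $(\Delta\lambda,\Delta s)\in R^{2m}$ for which some $h\in R^n$ satisfies

$$\|h\|\le\rho,\qquad\|F'(x^*)h+\nabla c(x^*)\Delta\lambda\|\le\rho,\qquad|\langle\lambda^*,\Delta s\rangle+\langle s^*,\Delta\lambda\rangle|\le\rho^2,$$

$$\sum_{i\le p}|\Delta s_i+\langle\nabla c_i(x^*),h\rangle|\le\rho^2,\qquad \Delta s_i+\langle\nabla c_i(x^*),h\rangle=0\quad(i>p).$$

These sets are closed, convex, symmetric and increasing in $\rho$. For $a>0$ they satisfy

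$$aB(\rho)\subset B(\max\{a,\sqrt a\}\rho),\qquad B(\rho)+B(\rho')\subset B(\rho+\rho'). \tag{5}$$

We shall use two identities. For any $y\in X$ and any $h,\Delta\lambda,\Delta s$,

$$\langle\Delta\lambda,\Delta s\rangle=\langle F'(y)h,h\rangle-\langle F'(y)h+\nabla c(y)\Delta\lambda,h\rangle+\langle\Delta\lambda,\Delta s+\nabla c(y)^Th\rangle. \tag{6}$$

If $(\lambda,s)=z^*+(\Delta\lambda,\Delta s)$, then

$$\langle\lambda,s\rangle=\langle\lambda^*,\Delta s\rangle+\langle s^*,\Delta\lambda\rangle+\langle\Delta\lambda,\Delta s\rangle. \tag{7}$$

Next we construct a computable polytope around $z^*$. Let $x\in X$, $\|x-x^*\|\le r\le1$, $r>0$, and $z^*\le u\le\bar u$. Let $P'$ be the set of $z=(\lambda,s)$ with $0\le z\le u$ for which some $d$ satisfies

$$\|d\|_\infty\le r,\quad\|L(d,\lambda)\|_\infty\le2\kappa r,\quad\sum_{i\le p}|s_i-\ell_i(d)|\le\kappa r^2,\quad s_i=\ell_i(d)\ \ (i>p).$$

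Choose any $(\hat\lambda,\hat s)\in P'$, and put

$$P(x,r,u)=\{z\in P'\mid\langle\lambda,\hat s\rangle+\langle\hat\lambda,s\rangle-\langle\hat\lambda,\hat s\rangle\le\kappa^2r^2\}. \tag{8}$$

Optimizing a linear function over this set is a linear program with $O(m+n)$ variables and constraints.

**Lemma 2.4** *The set $P'$ is nonempty, and $z^*\in P(x,r,u)\subset z^*+B(\kappa^2r)$.*

**Proof.** For $e=x^*-x$, Taylor's formula gives

$$\begin{gathered}\|F(x)+F'(x)e-F(x^*)\|\le\kappa r^2/2,\qquad\|\ell(e)-s^*\|_1\le\kappa r^2/2,\\ \sum_i\|\nabla c_i(x)-\nabla c_i(x^*)\|\le\kappa r.\end{gathered} \tag{9}$$

Hence $z^*\in P'$, with $d=e$.

Let $(\Delta\lambda,\Delta s)$ be the difference of two points of $P'$, and let $h$ be the difference of their vectors $d$. Then

$$\|h\|\le2\sqrt n\,r,\quad\|F'(x)h+\nabla c(x)\Delta\lambda\|\le4\sqrt n\,\kappa r,\quad\|\Delta s+\nabla c(x)^Th\|_1\le2\kappa r^2. \tag{10}$$

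The last vector vanishes for $i>p$, and $|\Delta\lambda_i|\le1$ for $i\le p$. By (6),

$$|\langle\Delta\lambda,\Delta s\rangle|\le14n\kappa r^2\le\kappa^2r^2. \tag{11}$$

The left side of the inequality in (8) equals $\langle\lambda,s\rangle-\langle\lambda-\hat\lambda,s-\hat s\rangle$. Thus $z^*$ satisfies that inequality, and every $z\in P(x,r,u)$ has $0\le\langle\lambda,s\rangle\le2\kappa^2r^2$.

Now take $(\Delta\lambda,\Delta s)=z-z^*$. By (7) and (11), $|\langle\lambda^*,\Delta s\rangle+\langle s^*,\Delta\lambda\rangle|\le3\kappa^2r^2$. Replacing $x$ by $x^*$ in (10) increases the second bound by at most $3\sqrt n\,\kappa r$ and the third by at most $2\sqrt n\,\kappa r^2$. All conditions of Definition 2.3 therefore hold with $\rho=\kappa^2r$. □

The next lemma says that the multiplier used in a Newton step need not be close to $\lambda^*$. It is enough that it be close to some nonnegative point that solves the linearized problem accurately. For $\lambda^\circ\in\Omega_0$ and $0<\eta\le1$, let $N(x,\lambda^\circ,\eta)=x+d$, where $d$ solves $\mathrm{AVI}(x,G,\Omega)$ with

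$$G=\sum_{i\le p}\lambda_i^\circ\nabla^2c_i(x),\qquad\Omega=\{\lambda\ge0\mid|\lambda_i-\lambda_i^\circ|\le\eta,\ i\le p\}.$$

**Lemma 2.5** *Let $x\in X$, $\|x-x^*\|\le r\le1$ and $0<\delta\le r$. Suppose that some nonnegative $(\lambda',s')\in z^*+B(\delta)$ has $\lambda'\in\Omega$. Then*

$$\|N(x,\lambda^\circ,\eta)-x^*\|\le\kappa\,(5\delta+2\sqrt\eta\,r+r^2).$$

**Proof.** Let $h$ correspond to $(\Delta\lambda,\Delta s)=(\lambda',s')-z^*$ in Definition 2.3. Put $e=x^*-x$ and $d'=e+h$, and let $(d,\lambda)$ solve the subproblem. From (3) and (A1),

$$\|d'-d\|^2\le\langle L(d',\lambda')+Gd',d'-d\rangle+\langle\lambda'-\lambda,\ell(d')\rangle. \tag{12}$$

To estimate the first term, use (2) to write

$$\begin{aligned}L(d',\lambda')+Gd'={}&[F(x)+F'(x)e-F(x^*)]+[F'(x)-F'(x^*)+G]h\\&+[F'(x^*)h+\nabla c(x^*)\Delta\lambda]+\sum_{i\le p}(\lambda_i'-\lambda_i^\circ)[\nabla c_i(x)-\nabla c_i(x^*)]\\&+\sum_{i\le p}\lambda_i^\circ[\nabla c_i(x)+\nabla^2c_i(x)e-\nabla c_i(x^*)].\end{aligned}$$

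The five terms have norms at most $\kappa r^2/2$, $2\kappa\delta$, $\delta$, $\kappa\eta r$ and $\kappa r^2/2$. Their sum has norm at most $\alpha:=\kappa(3\delta+\eta r+r^2)$.

For the second term of (12), observe that

$$\ell(d')-s'=[\ell(e)-s^*]+[\nabla c(x^*)-\nabla c(x)]^Th-[\Delta s+\nabla c(x^*)^Th].$$

This vector vanishes for $i>p$, and its 1-norm is at most $2\kappa r^2$ by (9). Since $|\Delta\lambda_i|\le2$ for $i\le p$, identities (6) and (7) give $\langle\lambda',s'\rangle\le(\kappa+4)\delta^2$. Also $\langle\lambda,s'\rangle\ge0$, and $|\lambda_i'-\lambda_i|\le2\eta$ for $i\le p$. Hence

$$\langle\lambda'-\lambda,\ell(d')\rangle\le(\kappa+4)\delta^2+4\kappa\eta r^2\le\kappa^2(\delta+\sqrt\eta\,r)^2 .$$

By (12), $\|d'-d\|\le\alpha+\kappa(\delta+\sqrt\eta\,r)$. The claim follows from $\|d-e\|\le\|d'-d\|+\delta$. □

## 3 Successive Linearization Algorithm

The algorithm maintains upper bounds on all multipliers and slacks. When a bound has fallen by a factor $\Gamma$ since some earlier iteration, it guesses that the variable is smaller still by a factor $\Gamma^7$. A linear program turns the guess into a multiplier for a Newton step. All earlier iterations and a short list of factors $\Gamma$ are tried, and the merit function selects the best result.

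Let $0<\varepsilon\le1/4$ and $\omega=\log_2\log_2(1/\varepsilon)$. Put $\Gamma_0=\kappa^6$ and $\Gamma_k=\Gamma_{k-1}^2$. Let $\bar k$ be the least $k$ with $\Gamma_k\ge1/\varepsilon$, so that $\bar k=O(\omega)$.

**Algorithm**

**Step 0** Take any $x^0\in X$. Put $u^{-1}:=\bar u$ and $t:=0$.

**Step 1** Put $r_t:=\min\{1,\psi(x^t)\}$. If $r_t\le\varepsilon$, return $x^t$. Otherwise form $P_t:=P(x^t,r_t,u^{t-1})$ and compute
$$u^t_j:=\max\{z_j\mid z\in P_t\},\qquad j=1,\dots,2m.$$

**Step 2** By Proposition 2.2, find a trial point $y$ with $\psi(y)\le r_t/\Gamma_0$.

**Step 3** For each $b\in\{0,\dots,t\}$ and each $\Gamma\in\{\Gamma_1,\dots,\Gamma_{\bar k}\}$, look for $z^\circ=(\lambda^\circ,s^\circ)\in P_t$ with
$$z^\circ_j\le\Gamma^{-7}u_j^t\quad\text{for all } j \text{ such that } u^t_j\le u^b_j/\Gamma .$$
If there is one, add $N(x^t,\lambda^\circ,\Gamma^{-4})$ to the trial points.

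**Step 4** Let $x^{t+1}$ be a trial point with the least value of $\psi$. Increase $t$ by one and return to Step 1.

By Lemmas 2.1 and 2.4 and induction, $\|x^t-x^*\|\le r_t$, $z^*\in P_t$ and $z^*\le u^t\le u^{t-1}$. Thus the algorithm is well defined. Our main result bounds its length.

**Theorem 3.1** *Suppose that $X$ has diameter at most 1 and that (A1)–(A3) hold. Then the algorithm returns a point within distance $\varepsilon$ of $x^*$ after*
$$O(m^3\omega)$$
*iterations. Altogether it solves $O\big(m^3\omega\,(n^3\log\kappa+m^3\omega^2)\big)$ linear programs and monotone affine VIs, each with $O(m+n)$ variables and constraints. The implied constants are absolute.*

Each subproblem is set up with at most one evaluation of the data and their derivatives, and a number of arithmetic operations polynomial in $m+n$.

The proof rests on the following lemma about convex sets. We state it for the sets $B(\rho)$, but only the properties listed after Definition 2.3 are used.

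**Lemma 3.2** *Let $\Gamma\ge(2m)^2$. For $a=1,\dots,q$, let $P_a$ be a compact convex subset of $R^{2m}_+$ with $z^*\in P_a\subset z^*+B(\rho_a)$, and put $u_j^a=\max\{z_j\mid z\in P_a\}$. Suppose that $u^{a+1}\le u^a$ and $\rho_{a+1}\le\Gamma^{-3}\rho_a$. For $b\le a$, define*

$$Y(b,a)=\{j\mid u_j^a\le u_j^b/\Gamma\},\qquad\Pi(b,a)=\{z\in P_a\mid z_j\le\Gamma^{-7}u^a_j\ \text{ for } j\in Y(b,a)\}.$$

*Then, for all but $O(m^3)$ indices $a$, there is $b\le a$ such that $\Pi(b,a)$ is nonempty and every $z^\circ\in\Pi(b,a)$ admits a point $z'$ with*

$$z'\ge0,\qquad z'\in z^*+B(2\Gamma^{-2}\rho_a),\qquad|z_j'-z^\circ_j|\le\Gamma^{-4}u_j^a\ \text{ for all } j. \tag{13}$$

**Proof.** Put $\theta=\Gamma^{-7}$. We first divide the indices into blocks on which one guess is correct.

Define the level of coordinate $j$ at index $a$ as $\min\{7,\lfloor\log_\Gamma(u_j^a/z_j^*)\rfloor\}$, and as 7 if $z_j^*=0$. Levels lie in $\{0,\dots,7\}$ and never increase. Hence the indices split into at most $14m+1$ intervals on each of which all levels are constant.

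Consider one interval, with first index $b$. A coordinate of level less than 7 has $u_j^a>u_j^b/\Gamma$ throughout the interval. Thus every $j\in Y(b,a)$ has level 7, which shows that

$$z^*\in\Pi(b,a). \tag{14}$$

Since $Y(b,a)$ grows with $a$, the interval splits into at most $2m+1$ blocks on which this set is constant. There are $O(m^2)$ blocks in all. It suffices to prove that each has $O(m)$ exceptional indices.

Fix a block. Write $Y$ for its set $Y(b,a)$ and $J$ for the complement of $Y$. For $j\in J$ we have $0<u_j^a\le u_j^b<\Gamma u_j^a$. Define

$$Q=\{\zeta\in R^J\mid|\zeta_j|\le u_j^b\},\qquad Z_a=\{\zeta\in B(\rho_a)\mid\zeta_J\in Q,\ |\zeta_j|\le\theta u_j^a\text{ for }j\in Y\}.$$

Let $C_a$ be the projection of $Z_a$ onto $R^J$, and put $D_a=C_a+\theta Q$. We claim that

$$C_a\subset\Gamma D_{a+1} \tag{15}$$

for all indices of the block, apart from the last one and at most $16m$ others.

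The claim is trivial if $J$ is empty. Otherwise the $D_a$ form a decreasing sequence of symmetric convex bodies between $\theta Q$ and $2Q$. Their volume can therefore fall by a total factor of at most $(2/\theta)^{2m}\le\Gamma^{16m}$.

Suppose that $\zeta\in C_a$ lies outside $\Gamma D_{a+1}$. Then there are a unit vector $f$ and a number $\tau>0$ such that $|\langle f,\cdot\rangle|\le\tau$ on $D_{a+1}$ and $\langle f,\zeta\rangle>\Gamma\tau$. Let $A$ be the $(|J|-1)$-dimensional volume of $D_{a+1}\cap f^\perp$. By Brunn's theorem, the central section of a symmetric convex body is largest among parallel sections, so $\operatorname{vol}D_{a+1}\le2\tau A$. The body $D_a$ contains the two cones over this section with apexes $\pm\zeta$. Hence

$$\operatorname{vol}D_a\ge\frac{2\Gamma\tau A}{|J|}\ge\frac{\Gamma}{2m}\operatorname{vol}D_{a+1}\ge\sqrt\Gamma\,\operatorname{vol}D_{a+1}.$$

This argument allows up to $32m$ failures, so it establishes the claim with $32m$ in place of $16m$. That weaker count is all we use.

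Now let (15) hold, and take $z^\circ\in\Pi(b,a)$. By (14), $\zeta^\circ=z^\circ-z^*$ belongs to $Z_a$. By (15), there is $\zeta\in\Gamma Z_{a+1}$ with $\zeta_J-\zeta_J^\circ\in\Gamma\theta Q$. For $j\in J$ this gives $|\zeta_j-\zeta_j^\circ|\le\Gamma^2\theta u_j^a$. For $j\in Y$ we have $|\zeta_j-\zeta_j^\circ|\le(\Gamma+1)\theta u_j^a$. With $\sigma=\Gamma^{-5}$, it follows that

$$|z_j^*+\zeta_j-z_j^\circ|\le\sigma u_j^a\quad\text{for all }j. \tag{16}$$

The point $z^*+\zeta$ may have small negative coordinates. To repair them, choose $z^{(j)}\in P_a$ whose $j$th coordinate is $u_j^a$, and put

$$z'=(1-2m\sigma)(z^*+\zeta)+\sigma\sum_{j=1}^{2m}z^{(j)} .$$

By (16), the first term is at least $-\sigma u^a$. The second is at least $\sigma u^a$, so $z'\ge0$. Also

$$|z_j'-z_j^\circ|\le(2m+1)\sigma u_j^a\le\Gamma^{-4}u^a_j.$$

Finally, convexity and (5) give

$$z'-z^*\in\Gamma B(\rho_{a+1})+\Gamma^{-4}B(\rho_a)\subset B(2\Gamma^{-2}\rho_a).$$

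This proves (13). □

**Proof of Theorem 3.1.** Step 2 guarantees $r_t/r_{t+1}\ge\Gamma_0$, so the algorithm stops. The returned point has the required accuracy by (4). In every iteration but the last, $r_t/r_{t+1}<1/\varepsilon\le\Gamma_{\bar k}$. We say that such an iteration has class $k\in\{1,\dots,\bar k\}$ if

$$\Gamma_{k-1}\le r_t/r_{t+1}<\Gamma_k. \tag{17}$$

Fix $k$ and put $\Gamma=\Gamma_k$. Select the 7th, 13th, 19th, … iterations of class $k$. Since $\Gamma_{k-1}^6=\Gamma^3$, each selected iteration has $r_t\le\Gamma^{-3}$, and $r_t$ falls by a factor of at least $\Gamma^3$ from one to the next. By Lemma 2.4, we may apply Lemma 3.2 to the selected sets $P_t$ with $\rho_t=\kappa^2r_t$.

Suppose that a selected iteration $t$ is not exceptional. Step 3 tries the index $b$ supplied by the lemma, and finds a point $z^\circ$ for which (13) holds. Since $u_i^t\le1$ for $i\le p$, Lemma 2.5 applies with $\eta=\Gamma^{-4}$ and $\delta=2\kappa^2\Gamma^{-2}r_t\le r_t$. The resulting trial point $y$ satisfies

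$$\psi(y)\le\kappa^3(10\kappa^2+2+1)\Gamma^{-2}r_t\le\kappa^6\Gamma^{-2}r_t\le r_t/\Gamma .$$

This contradicts (17). All selected iterations are therefore exceptional, and class $k$ has $O(m^3)$ members. Summing over $k$ gives $O(m^3\omega)$ iterations.

In each iteration, Step 1 solves $O(m)$ subproblems and Step 2 solves $O(n^3\log\kappa)$. Steps 3 and 4 solve $O((t+1)\omega)=O(m^3\omega^2)$. The second bound follows. □

Condition (A1) does not bound the skew-symmetric part of $F'$. This lets us couple the problem to an arbitrary linear program or matrix game on a bounded set. The next corollary also covers strongly monotone problems under Slater's condition, as the case in which $w$ is absent.

**Corollary 3.3** *Let $X$ have diameter at most 1. Write $x=(v,w)$, and let*

$$F(x)=(F_1(v),0)+Kx+q, \tag{18}$$

*where $K$ is skew-symmetric and $F_1$ satisfies (A1) on the projection of $X$. Suppose that each $c_i$ is a function of $v$ plus an affine function of $w$, and that (A2) holds. Let $\hat x$ be given with $c(\hat x)<0$ and $c_i(\hat x)\le-\|F(\hat x)\|$ for $i\le p$. Then all solutions of (1) have the same component $v^*$, and it can be computed to within $\varepsilon$ with the bounds of Theorem 3.1.*

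**Proof.** For $0<\delta\le1$, put $F_\delta(x)=F(x)+\delta^2(0,w-\hat w)$. Let $x_\delta$ solve the VI for $F_\delta$ on $S$. By Slater's condition it has a multiplier $\lambda$. Convexity and monotonicity give

$$-\langle\lambda,c(\hat x)\rangle\le\langle F_\delta(x_\delta),\hat x-x_\delta\rangle\le\langle F(\hat x),\hat x-x_\delta\rangle\le\|F(\hat x)\| .$$

This bounds every $\lambda_i$, and gives $\lambda_i\le1$ for $i\le p$. The slacks satisfy $-c_i(x_\delta)\le-c_i(\hat x)+\|\nabla c_i(\hat x)\|$. Thus (A3) holds.

Substitute $w=\tilde w/\delta$ and divide the second block of $F_\delta$ by $\delta$. The new Jacobian is $\operatorname{diag}(F_1',I)$ plus a constant skew-symmetric matrix. The Hessians, multipliers and slacks are unchanged, and the diameter does not increase. So Theorem 3.1 applies with the same $\kappa$.

Problem (1) has a solution because $S$ is compact. For any solution $x^*$, adding the variational inequalities for $x^*$ and $x_\delta$ gives

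$$\|v_\delta-v^*\|^2\le\delta^2\langle w_\delta-\hat w,w^*-w_\delta\rangle\le\delta^2 .$$

Letting $\delta\to0$ proves uniqueness. To compute $v^*$, take $\delta=\varepsilon/2$ and run the algorithm with accuracy $\varepsilon/2$. □

**Remark 3.4** A dependence on $\omega$ is necessary for any method that starts from fixed rational constants and uses arithmetic operations and basic solutions of linear programs of bounded size. Each such step multiplies the largest bit length by at most a constant. The problem with $F(x)=x-2$ and $S=\{x\in[0,2]\mid x^2\le2\}$ has the solution $\sqrt2$, whose rational $\varepsilon$-approximations have $\Omega(\log(1/\varepsilon))$ bits. Hence $\Omega(\omega)$ steps are needed.

## 4 Exact Solution by Linear Programming

We now replace the affine VIs by linear programs. After splitting the free variables and adding multipliers for the bounds, each affine VI used above becomes a solvable monotone linear complementarity problem

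$$z=(\xi,s)\in Z:=\{z\ge0\mid s=M\xi+q\},\qquad g(z):=\langle\xi,s\rangle=0. \tag{19}$$

Here $M$ is a $\nu\times\nu$ matrix with $\langle h,Mh\rangle\ge0$ for all $h$, and $\nu=O(m+n)$.

**Proposition 4.1** *Suppose that (19) is solvable and has rational data of total bit length at most a given $\beta\ge\nu+1$. Then an exact solution can be found with $O(\nu^2\log^3\beta)$ linear programs, each with $O(\nu)$ variables and constraints, and $(\nu\log\beta)^{O(1)}$ arithmetic operations and comparisons.*

**Proof.** By the standard bounds on vertices [12, Chapter 10], there is $R=2^{\beta^{O(1)}}$ such that every nonzero coordinate of a vertex of $Z$ lies in $[1/R,R]$. We compute $R$ by repeated squaring. The zero pattern of a solution defines a face of $Z$ consisting of solutions, so some vertex $z^*$ is a solution.

It suffices to find a point of $Z$ with $g<(\nu R)^{-2}$. Indeed, choose the smaller member of each pair $(\xi_i,s_i)$ at that point. The sum of these members is less than $1/R$. Its minimum over $Z$ is attained at a vertex and is therefore zero, and any minimizer solves (19). We stop as soon as such a point appears.

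Choose a $\nu\times\nu$ matrix $W$ with $\langle h,Mh\rangle\le\|Wh\|^2\le4\langle h,Mh\rangle$. It is obtained by symmetric Gaussian elimination, rounding the square roots of the pivots up to powers of two. All square roots in this proof are approximated by binary search on the exponent.

Given $\hat z\in Z$ with $g(\hat z)=E$, choose $\varrho\in[2\sqrt E,4\sqrt E]$, and put

$$Z(\hat z)=\{z\in Z\mid\langle\hat\xi,s\rangle+\langle\xi,\hat s\rangle\le E,\ \|W(\xi-\hat\xi)\|_\infty\le\varrho\}.$$

For $z,z'\in Z$ we have the identity

$$g(z)+g(z')=\langle\xi,s'\rangle+\langle\xi',s\rangle+\langle\xi-\xi',M(\xi-\xi')\rangle .$$

It shows in turn that $z^*\in Z(\hat z)$, that $g\le16\nu E$ on $Z(\hat z)$, and that

$$\xi_is_i'\le32\nu E\quad\text{for all } z,z'\in Z(\hat z). \tag{20}$$

Moreover, every $z\in Z(\hat z)$ satisfies $g(\hat z+\tau(z-\hat z))\le(1-\tau+16\nu\tau^2)E$ for $0\le\tau\le1$. With $\tau=1/(32\nu)$, one linear program therefore multiplies the gap by at most $1-1/(64\nu)$. We call this a short step.

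Start from a point $z^0\in Z$ with all coordinates at most $R$, and put $u_j^{-1}=6\nu R$ for all $j$. In round $t$, let $E_t=g(z^t)$. Maximize each coordinate over $\{z\in Z(z^t)\mid z\le u^{t-1}\}$, and call the maximum $U_j$. For each complementary pair $\{j,j'\}$, put

$$u_j^t=\max\{U_j,\ 32\nu E_t/u_{j'}^{t-1}\},\qquad u_{j'}^t=32\nu E_t/u_j^t .$$

By (20) and induction, $z^*\le u^t\le u^{t-1}$. Let $J_t$ contain, from each pair, a member with the smaller ratio $u_j^t/u_j^{t-1}$. Solve

$$\theta_t=\min\{\theta\mid z\in Z,\ z\le u^t,\ z_j\le\theta u_j^t\text{ for }j\in J_t\}.$$

The minimizer has gap at most $32\nu^2\theta_tE_t$. After $O(\nu\log(2\nu))$ short steps, we obtain $z^{t+1}$ with $E_{t+1}\le\theta_tE_t/2$.

To count the completed rounds, put

$$a_t=\log_2(E_t/E_{t+1}),\qquad b_j^t=1+\log_2(u_j^t/z_j^*)\in[1,\infty].$$

Since $z^*$ is a candidate in the last linear program,

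$$\min_{j\in J_t}b_j^t\le a_t\le\beta^{O(1)}.$$

For $t\ge1$, the product of the bounds of each pair falls by the factor $E_{t-1}/E_t$. Hence $b_j^{t-1}\ge b_j^t+a_{t-1}/2$ for all $j\in J_t$.

If $a_t<2a_{t-1}$, it follows that some $j$ has $b_j^t\le\beta^{O(1)}$ and $b_j^t\le\frac45b_j^{t-1}$. The numbers $b_j^t$ never increase, so this happens $O(\nu\log\beta)$ times in all. In every other round $a_t$ at least doubles, which can happen only $O(\log\beta)$ times in succession. There are thus $O(\nu\log^2\beta)$ rounds. □

An *arithmetic circuit* defines a rational number from 0 and 1 by the four arithmetic operations. By *circuit LP* we mean the problem of deciding feasibility of linear inequalities whose coefficients are given by such circuits. It contains PosSLP, the problem of deciding whether a division-free circuit has a positive value [1].

**Theorem 4.2** *Let $F$ have the form (18) with $K$ skew-symmetric, where $w$ may be absent. Let $F$ and the $c_i$ be rational polynomials, with degrees written in unary, whose nonlinear terms involve only $v$. Suppose that $X$ is bounded and that the Hessians of the $c_i$ are positive semidefinite on $X$. Let a rational Slater point be given, together with a rational $\mu>0$ such that $\langle F_1'h,h\rangle\ge\mu\|h\|^2$ on the projection of $X$.*

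*Then, for a rational polynomial $\pi$ encoded in the same way, one can decide whether $\pi(v^*)$ is positive, zero or negative in polynomial time with an oracle for circuit LP.*

**Proof.** Let $\mathcal L$ be the length of the input. The polytope $X$ lies in a box of radius $2^{\mathcal L^{O(1)}}$. Bounding monomials on this box, we can perform the scalings of Section 2 and satisfy the hypotheses of Corollary 3.3 with $\log\kappa=\mathcal L^{O(1)}$.

The number $\pi(v^*)$ is the only real $y$ for which the KKT system together with $y=\pi(v)$ has a solution. We eliminate this one block of quantifiers [3, Chapter 14]. The result describes $\{\pi(v^*)\}$ by sign conditions on univariate integer polynomials whose degrees and coefficient bit lengths are $2^{\mathcal L^{O(1)}}$. A point isolated by such conditions is a root of one of the nonzero polynomials. By Cauchy's bound, either $\pi(v^*)=0$ or

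$$|\pi(v^*)|\ge\gamma:=2^{-2^{\mathcal L^C}},$$

where $C$ is an absolute constant.

It therefore suffices to compute $\pi(v^*)$ to within $\gamma/3$. The polynomial $\pi$ has Lipschitz constant $2^{\mathcal L^{O(1)}}$ on the projection of $X$, so we need an accuracy $\varepsilon$ with $\omega=\mathcal L^{O(1)}$. Both $\gamma$ and $\varepsilon$ are produced by repeated squaring. By Corollary 3.3, polynomially many arithmetic operations, comparisons and subproblems suffice. We store all numbers as circuits and make the comparisons with the oracle.

To solve a linear program, form the system of its primal and dual optimality conditions. Go through the inequalities, turning each into an equation whenever the oracle reports that the system remains feasible. The result is a minimal face, which is the solution set of the equations obtained. Gaussian elimination gives a point of it and adds $(m+n)^{O(1)}$ gates.

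If an affine VI has data defined by $\mathcal G$ gates, then Proposition 4.1 applies with $\log\beta=O(\mathcal G+\log\nu)$. It runs in time polynomial in $\mathcal G+\nu$. We keep only the zero pattern of the solution, discard the intermediate circuits, and recover a solution by one linear program in the original data. Each subproblem thus adds only $(m+n)^{O(1)}$ gates permanently, and all circuits remain of polynomial size. □

**Remark 4.3** Suppose that linear programs can be solved with a number of rational operations and comparisons polynomial in their dimensions. Then circuit LP is decidable in polynomial time with a PosSLP oracle, and so is the problem of Theorem 4.2. The preprint [14] announces a strongly polynomial algorithm for linear programming. We have not verified it, and no result above depends on it.

**Remark 4.4** The results count subproblems and arithmetic operations. They do not give a polynomial bit complexity for exact solution without the oracle, and the algorithm is not proposed as a practical one. We have not proved a doubly logarithmic bound when the multipliers of the nonlinear constraints have no useful bound, or when strong monotonicity fails in the variables that enter nonlinearly.

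## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, P.B. Miltersen, On the Complexity of Numerical Analysis, *SIAM Journal on Computing*, 38 (2009) 1987-2006.

[2] M. Anitescu, A Superlinearly Convergent Sequential Quadratically Constrained Quadratic Programming Algorithm for Degenerate Nonlinear Programming, *SIAM Journal on Optimization*, 12 (2002) 949-978.

[3] S. Basu, R. Pollack, M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed., (Springer, Berlin, 2006).

[4] M. Bodirsky, G. Loho, M. Skomra, Reducing Stochastic Games to Semidefinite Programming, arXiv:2411.09646 (2024).

[5] A.S. El-Bakry, R.A. Tapia, Y. Zhang, A Study of Indicators for Identifying Zero Variables in Interior-Point Methods, *SIAM Review*, 36 (1994) 45-72.

[6] K. Etessami, A. Stewart, M. Yannakakis, Polynomial Time Algorithms for Multi-Type Branching Processes and Stochastic Context-Free Grammars, *Proceedings of the 44th ACM Symposium on Theory of Computing*, (2012) 579-588.

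[7] D. Fernández, M. Solodov, Stabilized Sequential Quadratic Programming for Optimization and a Stabilized Newton-Type Method for Variational Problems, *Mathematical Programming*, 125 (2010) 47-73.

[8] M. Fukushima, Equivalent Differentiable Optimization Problems and Descent Methods for Asymmetric Variational Inequality Problems, *Mathematical Programming*, 53 (1992) 99-110.

[9] W.W. Hager, Stabilized Sequential Quadratic Programming, *Computational Optimization and Applications*, 12 (1999) 253-273.

[10] N.H. Josephy, Newton's Method for Generalized Equations, Technical Summary Report 1965, (Mathematics Research Center, University of Wisconsin, Madison, 1979).

[11] H.-J. Lüthi, On the Solution of Variational Inequalities by the Ellipsoid Method, *Mathematics of Operations Research*, 10 (1985) 515-522.

[12] A. Schrijver, *Theory of Linear and Integer Programming*, (Wiley, Chichester, 1986).

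[13] K. Sikorski, C.W. Tsay, H. Woźniakowski, An Ellipsoid Algorithm for the Computation of Fixed Points, *Journal of Complexity*, 9 (1993) 181-200.

[14] Strongly Polynomial Linear Programming, preprint (24 November 2026), https://mathcommunity.github.io/oai-math-revised/papers/Strongly-polynomial-linear-programming-November-24-2026/paper.pdf.

[15] K. Taji, M. Fukushima, A New Merit Function and a Successive Quadratic Programming Algorithm for Variational Inequality Problems, *SIAM Journal on Optimization*, 6 (1996) 704-713.

[16] S.A. Vavasis, Y. Ye, A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix, *Mathematical Programming*, 74 (1996) 79-120.

[17] S.J. Wright, Superlinear Convergence of a Stabilized SQP Method to a Degenerate Solution, *Computational Optimization and Applications*, 11 (1998) 253-275.

[18] B. Yamnitsky, L.A. Levin, An Old Linear Programming Algorithm Runs in Polynomial Time, *Proceedings of the 23rd IEEE Symposium on Foundations of Computer Science*, (1982) 327-328.

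[19] Y. Yao, L.O. Jolaoso, Y. Shehu, J.-C. Yao, Primal Methods for Constrained Variational Inequalities: Optimal Rates, Feasibility Trade-offs, and Lower Bounds, arXiv:2609.32981 (2026).

[20] Y. Ye, Combining Binary Search and Newton's Method to Compute Real Roots for a Class of Real Functions, *Journal of Complexity*, 10 (1994) 271-280.

[21] L. Zhang, N. He, M. Muehlebach, Primal Methods for Variational Inequality Problems with Functional Constraints, arXiv:2403.12859 (2024).
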